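# Wavelet Inversion of General Operators over $B^t_{1,q}$ Balls: A Polynomial-Time Bound and a Matching Planted Clique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The vaguelette–wavelet decomposition estimates $f$ from $n$ noisy values of $Kf$ by thresholding the wavelet coefficients of the data and then applying $K^{-1}$. It can be used with any invertible operator, but its near-minimax property was established under a Riesz basis condition. We ask how close a computable estimator can come to the minimax risk when that condition is dropped. The errors are independent and Gaussian, $Kf$ lies in a ball of the Besov space $B^t_{1,q}$ with $t>1/2$, and logarithmic factors are ignored in this summary.

Soft thresholding, even with an ideal threshold at each level, can exceed the minimax risk by a factor $n^{1/(4t)}$. We construct an estimator, computed by linear programming, that is within a factor $\min\{B^{1/2},n^{1/(8t)}\}$ of minimax for every invertible operator, where $B$ is an upper Riesz constant. Under the planted clique hypothesis, neither exponent can be reduced by any polynomial-time procedure that takes the operator and the data as input.

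*Some key words:* Besov ball; Computational lower bound; Near-minimax estimation; Planted clique; Polyhedral estimator; Riesz basis; Vaguelettes.

## 1 Introduction

In many inverse problems it is convenient to remove the noise first and to invert the operator afterwards. Suppose that

$$y=Kf+\varepsilon, \tag{1}$$

where $f\in\mathbb R^n$, $K$ is a known invertible matrix and $\varepsilon\sim N(0,I_n)$. The *vaguelette–wavelet decomposition* of Abramovich & Silverman (1998) estimates $Kf$ by wavelet thresholding and applies $K^{-1}$ to the result. For homogeneous operators they showed that this method, like the wavelet–vaguelette decomposition of Donoho (1995), is within a logarithmic factor of minimax over a range of Besov balls. Their proof requires the rescaled inverse images of the wavelets to form a Riesz basis. They observed that non-orthogonality may inflate the risk, and suggested using the method for more general operators. This paper examines how much of their guarantee can be kept in that generality.

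Under a Riesz condition the theory is well developed; see Cai (2002), and Johnstone & Paul (2014) for exact adaptive rates. For arbitrary operators, Juditsky & Nemirovski (2018) showed that efficiently computable linear estimators are near-minimax over a family of sets that includes the $\ell_p$ balls with $p\ge2$. Spatial inhomogeneity, however, corresponds to $p<2$. Here the polyhedral estimators of Juditsky & Nemirovski (2020, 2026) and the lasso of Pensky (2016) come with risk bounds for general operators, but to our knowledge they have been shown to be near-minimax only under further structural assumptions.

For $p=1$ we show that some such assumption is necessary if planted cliques are hard to detect, and we find the exact exponent of the loss. The result is simplest at a single resolution level. Let $X\sim N(\theta,I_M)$, with $\theta$ in an $\ell_1$ ball, and suppose that $V\theta$ is to be estimated under squared error loss for a given matrix $V$. A linear programme comes within a factor $CM^{1/4}\log M$ of the minimax risk, whatever $V$ and the radius may be. Under the planted clique hypothesis, no polynomial-time procedure guarantees $M^{1/4-\eta}$ for any $\eta>0$. Thus a computational barrier arises with direct observations, white noise, a convex parameter set and a quadratic loss.

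Planted clique reductions in statistics go back to Berthet & Rigollet (2013). The closest earlier lower bounds are those of Ma & Wu (2015), who found a gap for sparse matrix estimation under certain non-Euclidean Schatten norms, and of Zhang, Wainwright & Jordan (2014), who considered ill-conditioned sparse regression and algorithms required to return a sparse vector. Wang, Berthet & Plan (2016) showed that it is hard to certify the restricted isometry property. Our construction also hides a violation of that property, but it must in addition generate data whose mean is aligned with the hidden direction. We obtain the operator and the data from different edges of the same graph.

Section 2 describes the estimators and Section 3 states the results. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 draws some conclusions.

## 2 Plug-in approaches for a general operator

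### 2.1 Thresholding followed by inversion

Let $n=2^J$, and let $W$ be an orthogonal discrete wavelet transform with rows $\psi_{jk}^T$. We include the scaling coefficient in level $0$, so that the levels $j=0,\ldots,J-1$ have sizes $M_0=2$ and $M_j=2^j$ for $j\ge1$. Put $d=WKf$ and $X=Wy$, and write $d_j$ and $X_j$ for their blocks at level $j$. Let $V_j$ be the matrix with columns $\Psi_{jk}=K^{-1}\psi_{jk}$. Then

$$X\sim N(d,I_n),\qquad f=\sum_jV_jd_j .$$

With $\delta_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ applied coordinatewise, the vaguelette–wavelet estimator with level-dependent thresholds is

$$\hat f^{\rm VWD}=\sum_jV_j\delta_{\lambda_j}(X_j).$$

Unmarked norms are Euclidean for vectors and spectral for matrices. We measure non-orthogonality by

$$B(K)=\max_j\frac{\|V_j\|^2}{\min_k\|\Psi_{jk}\|^2}.$$

If the $\Psi_{jk}$ form a Riesz basis after each level is rescaled, then $B(K)$ is at most the ratio of the upper and lower Riesz bounds.

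### 2.2 Thresholding with additional contrasts

For any $1\le p\le2$, the vector $\delta_\lambda(X_j)$ minimizes $\|\theta\|_p$ subject to $\|X_j-\theta\|_\infty\le\lambda$. We add further constraints, chosen according to the operator.

Fix a level, write $M=M_j$, and let

$$G=V_j^TV_j=\sum_{i=1}^M\gamma_iu_iu_i^T,\qquad G^{(l)}=\sum_{i>l}\gamma_iu_iu_i^T,$$

where the $u_i$ are orthonormal and $\gamma_1\ge\cdots\ge\gamma_M$. Let $[x]_l$ be the vector obtained from $x$ by keeping $l$ entries of largest modulus and setting the others to zero. The set of *contrasts* $\mathcal H_j$ consists of the nonzero vectors in the following list, scaled to unit length:

1. the coordinate vectors $e_i$ and the eigenvectors $u_i$;
2. the columns $G^{(l)}e_i$, for $0\le l<M$;
3. the truncated columns $[Ge_i]_l$, for $1\le l\le M$.

There are at most $4M^2$ contrasts. Given $p\in[1,2]$ and an upper bound $\tau$ for the smoothness, put $\lambda^2=(12+8\tau)\log n$ and define

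$$\tilde d_j\in\arg\min\Big\{\|\theta\|_p:\ \max_{h\in\mathcal H_j}|\langle h,X_j-\theta\rangle|\le\lambda\Big\},\qquad \tilde f=\sum_jV_j\tilde d_j . \tag{2}$$

This is a convex programme of polynomial size, and a linear programme when $p=1$.

The form of (2) is that of the Dantzig selector (Candès & Tao, 2007) and of polyhedral estimation. The contrasts $Ge_i$ underlie the slow-rate bound for the lasso used by Pensky (2016). Combining truncated columns with eigenvectors is suggested by the approximation algorithm for sparse principal components of Chan, Papailiopoulos & Rubinstein (2016). Our contribution to the upper bound is the comparison with the minimax risk of each individual operator.

## 3 Theoretical results

### 3.1 Notation and assumptions

Let $1\le p\le2$, $1\le q\le\infty$, $C_0>0$ and $t'=t+1/2-1/p>0$. Define

$$\mathcal F=\Big\{f:\ \big\|\big(2^{jt'}\|d_j\|_p\big)_{j<J}\big\|_q\le C_0n^{1/2}\Big\}.$$

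This is the discrete form of the condition $Kf\in B^t_{p,q}(C_0)$. For a homogeneous operator of index $\alpha$, it corresponds to smoothness $t-\alpha$ for $f$. The minimax risk and the *inefficiency* of an estimator are

$$R_n^*(K)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,\qquad I_n(\hat f,K)=\frac{\sup_{f\in\mathcal F}E\|\hat f-f\|^2}{R_n^*(K)} .$$

Positive constants $c$ and $C$ may change from line to line, and never depend on $n$ or $K$.

A *procedure* is a possibly randomized algorithm with input $(K,y)$ and output in $\mathbb R^n$. It may be tailored to $t,p,q$ and $C_0$. As is customary, we ignore rounding: real arithmetic and draws from explicit univariate densities have unit cost, and spectral decompositions and the programmes (2) count as polynomial-time computations. Ma & Wu (2015) discuss the discretization of reductions of the kind used here.

Let $\mathcal G(\nu)$ be the random graph on $\nu$ vertices whose edges are present independently with probability $1/2$. Let $\mathcal G(\nu,\kappa)$ be obtained from it by joining all pairs in an independent, uniformly chosen set of $\kappa$ vertices. The following assumption is standard but unproved.

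**Planted clique hypothesis.** For each $0<\epsilon<1/2$, no randomized polynomial-time test between $\mathcal G(\nu)$ and $\mathcal G(\nu,\lceil\nu^{1/2-\epsilon}\rceil)$ has both error probabilities tending to zero as $\nu\to\infty$.

### 3.2 Inefficiency over Besov balls

The first two theorems are unconditional.

**Theorem 1.** *Let $1\le p\le2$ and $1/p-1/2<t<\tau$. For every $n=2^J\ge2$ and every invertible $K$, the estimator (2) satisfies*

$$I_n(\tilde f,K)\le C(\log n)^3\min\big\{B(K)^{p/2},\ n^{p(2-p)/(8t)}\big\}.$$

The estimator uses $p$ and $\tau$, but not $t$, $q$ or $C_0$. For $p=1$ the minimum is the square root of $\min\{B(K),n^{1/(4t)}\}$. Ordinary thresholding does not achieve this square root.

**Theorem 2.** *Let $p=1$ and $t>1/2$. For all large $n=2^J$ there are an invertible $K$ and an $f\in\mathcal F$ such that, for every nonrandom choice of the thresholds $\lambda_j$,*

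$$E\|\hat f^{\rm VWD}-f\|^2\ge\frac{c}{\log n}\,\big\{B(K)+n^{1/(4t)}\big\}\,R_n^*(K).$$

The main result shows that, for $p=1$, both exponents in Theorem 1 are the best possible in polynomial time.

**Theorem 3.** *Let $p=1$, $t>1/2$, $0<\eta<1/2$ and $C_1>0$. Under the planted clique hypothesis, no polynomial-time procedure $\hat f$ satisfies*

$$I_n(\hat f,K)\le(\log n)^{C_1}\big\{B(K)+n^{1/(4t)}\big\}^{1/2-\eta} \tag{3}$$

*for all large $n=2^J$ and all invertible $K$.*

## 4 Proof of the upper bound

### 4.1 Lower bounds for the risk at one level

Let $V$ be any matrix with nonzero columns $v_1,\ldots,v_M$. Form $G=V^TV$ and the contrasts $\mathcal H$ as in Section 2.2. Let $R^*(V,\rho)$ be the minimax risk for estimating $V\theta$ from an observation distributed as $N(\theta,I_M)$, subject to $\|\theta\|_p\le\rho$. Put

$$s=\rho^p,\qquad m=\rho^2M^{1-2/p},\qquad B=\|G\|/\min_i\|v_i\|^2,$$

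so that $s/m=(M/s)^{2/p-1}$. Define

$$\begin{aligned}
L_1&=\max\{\|V\theta\|^2:\ \|\theta\|_p\le\rho,\ \|\theta\|\le1\},\\
L_2&=\max\Big\{\sum a_i\|v_i\|^2:\ 0\le a_i\le1,\ \sum a_i\le s\Big\},\\
L_3&=\max\Big\{\sum a_i\gamma_i:\ 0\le a_i\le1,\ \sum a_i\le m\Big\}.
\end{aligned}$$

**Lemma 1.** *For an absolute constant $C$, both $L_1$ and $L_3$ are at most $CR^*(V,\rho)$. The same holds for $L_2$ if $s\ge1$.*

*Proof.* We use the hyperrectangle argument of Donoho, Liu & MacGibbon (1990). Suppose that the $w_i$ are orthonormal, that $0\le a_i\le1$, and that all the vectors $\sum\pm a_i^{1/2}w_i$ belong to the $\ell_p$ ball. Take the signs to be independent and uniform. They are independent under the posterior also. The expected posterior variance of each sign is at least its positive value at $a_i=1$, since reducing $a_i$ amounts to adding noise. The Bayes risk therefore gives

$$R^*(V,\rho)\ge c\sum a_i\|Vw_i\|^2 .$$

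A single direction gives the bound for $L_1$. For $L_3$ take $w_i=u_i$ and use $\|\theta\|_p\le M^{1/p-1/2}\|\theta\|$. For $L_2$ take $a_i=1$ on the coordinates of the $\min(\lfloor s\rfloor,M)$ longest columns, whose squared lengths sum to at least $L_2/2$. ∎

### 4.2 Vectors with small contrasts

**Lemma 2.** *Suppose that $\|x\|_p\le\rho$ and that $|\langle h,x\rangle|\le1$ for all $h\in\mathcal H$. Then, for an absolute constant $C$,*

$$\|Vx\|^2\le C\big[\max\{1,\min(B,\ s/m,\ s)\}\big]^{p/2}R^*(V,\rho).$$

*Proof.* If $s<1$, then $\|x\|\le1$ and $\|Vx\|^2\le L_1$. If $s\ge M$, then $m\ge M$, and the eigenvector contrasts give $\|Vx\|^2\le\sum\gamma_i=L_3$. We may therefore assume that $1\le s<M$, so that $m\le s<M$. Put $L=\max(L_1,L_2,L_3)$. By Lemma 1, it is enough to show that $\|Vx\|^2\le9Q^{p/2}L$ for each of the values $Q=B$, $Q=s/m$ and $Q=s$.

Write $x=x'+x''$, where $x'$ contains the entries of modulus greater than $Q^{-1/2}$. The coordinate contrasts give $|x_i|\le1$, so the weights $a_i=|x_i|^p$ are admissible in the definition of $L_2$. Using the Cauchy–Schwarz inequality, we obtain

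$$\sum|x_i'|\,\|v_i\|\le Q^{(p-1)/2}\sum|x_i|^p\|v_i\|\le Q^{(p-1)/2}(sL)^{1/2},\qquad \|x''\|^2\le sQ^{p/2-1}. \tag{4}$$

Also, for every nonnegative definite $H$,

$$x^THx\le2\sum|x_i'|\,|(Hx)_i|+x''^THx''. \tag{5}$$

*The values $Q=B$ and $Q=s/m$.* Suppose that $H=G^{(l)}$ and $\|H\|\le QL/s$. The contrasts of the second kind give

$$|(Hx)_i|\le\|He_i\|\le(\|H\|H_{ii})^{1/2}\le(QL/s)^{1/2}\|v_i\| .$$

Substituting this and (4) into (5) yields $x^THx\le3Q^{p/2}L$.

For $Q=B$ we may take $l=0$, because $L_2\ge s\min_i\|v_i\|^2$. For $Q=s/m$ we may take $l=\lfloor m\rfloor$, because $L_3\ge m\gamma_{l+1}$. In the latter case the omitted part of $x^TGx$ is $\sum_{i\le l}\gamma_i\langle u_i,x\rangle^2\le L_3$.

*The value $Q=s$.* Fix $i$, and put $g=Ge_i$ and $\omega=L_1^{1/2}\|v_i\|$. We claim that

$$|\langle g,x\rangle|\le4\omega. \tag{6}$$

This is a form of the duality between linear estimation and the modulus of continuity (Donoho, 1994), which we verify directly. Since $\langle g,z\rangle=\langle v_i,Vz\rangle$, every $z$ satisfies

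$$|\langle g,z\rangle|\le\omega\max(\|z\|,\ \|z\|_p/\rho). \tag{7}$$

Let $\beta=1/p-1/2$, and let $l$ be the largest integer in $[1,M]$ with $l^\beta\le\rho$. Put $g'=[g]_l$ and $g''=g-g'$. We have $\|g'\|_p\le\rho\|g'\|$, so (7) with $z=g'$ gives $\|g'\|\le\omega$. The contrasts of the third kind then give $|\langle g',x\rangle|\le\omega$, which proves (6) if $l=M$.

If $l<M$, then $\rho l^{-\beta}\le2^\beta\le\sqrt2$. Since $\|g''\|_\infty\le\omega l^{-1/2}$ and $\|[x]_l\|_1\le\rho l^{1-1/p}$, we have $|\langle g'',[x]_l\rangle|\le\sqrt2\,\omega$. The entries of $x-[x]_l$ have modulus at most $\rho l^{-1/p}$, so $\|x-[x]_l\|\le\rho l^{-\beta}\le\sqrt2$. Applying (7) to the restriction of this vector to the support of $g''$ gives $|\langle g'',x-[x]_l\rangle|\le\sqrt2\,\omega$. Adding the three bounds proves (6).

Now use (5) with $H=G$ and $Q=s$. By (4) and (6), the first term is at most $8s^{p/2}L$. By (4), the vector $s^{-p/4}x''$ is admissible in the definition of $L_1$, so the second term is at most $s^{p/2}L$. ∎

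### 4.3 Proof of Theorem 1

Put $\rho_j=C_0n^{1/2}2^{-jt'}$. Every $f\in\mathcal F$ has $\|d_j\|_p\le\rho_j$. Conversely, each such block, with the other levels set to zero, defines a member of $\mathcal F$. Hence $R^*(V_j,\rho_j)\le R_n^*(K)$.

Fix $j$, and write $Z=X_j-d_j$ and $x=\tilde d_j-d_j$. Let $Q_j$ be the quantity in square brackets in Lemma 2 for this level. If $|\langle h,Z\rangle|\le\lambda$ for all $h\in\mathcal H_j$, then $d_j$ is feasible in (2). In that case $\|x\|_p\le2\rho_j$ and $|\langle h,x\rangle|\le2\lambda$ for every contrast. Lemma 2, applied to $x/(2\lambda)$, gives

$$\|V_jx\|^2\le C\lambda^2Q_j^{p/2}R_n^*(K).$$

The complementary event has probability at most $4n^2e^{-\lambda^2/2}$. With $\bar v=\max_k\|\Psi_{jk}\|$, the coordinate constraints always give $\|V_jx\|\le n\bar v(\lambda+\|Z\|_\infty)$. By the Cauchy–Schwarz inequality, this event contributes at most

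$$C\lambda^2\bar v^2n^3e^{-\lambda^2/4}=C\lambda^2\bar v^2n^{-2\tau}$$

to $E\|V_jx\|^2$. This is at most $C\lambda^2R_n^*(K)$, because $L_1\ge\min(1,\rho_j)^2\bar v^2$ and $\rho_j\ge C_0n^{-\tau}$. Adding the $J$ levels by the triangle inequality, we find that

$$I_n(\tilde f,K)\le CJ^2\lambda^2\max_jQ_j^{p/2}.$$

Clearly $Q_j\le B(K)$. For the other bound, put $M_*=n^{1/(2t)}$, so that $s_j=\rho_j^p\asymp M_*^{pt}M_j^{-pt'}$. If $M_j\ge M_*$, then $s_j\le CM_*^{1-p/2}$. If $M_j\le M_*$, then $M_j/s_j\le CM_*^{p/2}$, and so $(M_j/s_j)^{2/p-1}\le CM_*^{1-p/2}$. In both cases $Q_j^{p/2}\le Cn^{p(2-p)/(8t)}$. ∎

## 5 Proofs of the lower bounds

### 5.1 A family of operators

Let $p=1$ and $t>1/2$. Say that $N=2^b$ and $n=2^J$ are *matched* if

$$1\le C_0n^{1/2}N^{-2t}\le4^t .$$

Every large $n$ has a matched $N$, and conversely. For a large matched pair, $N\asymp n^{1/(4t)}$, so that $2b<J$. Level $2b$ has $N^2$ coefficients, and $N\le\rho_{2b}\le4^tN$.

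Given an $N\times N^2$ matrix $A$, define $K_A$ by specifying $Wf$ in terms of $d=WK_Af$:

$$(Wf)_{2b}=d_{2b},\qquad (Wf)_b=Ad_{2b}+n^{-1}d_b,\qquad (Wf)_j=n^{-1}d_j\quad(j\ne b,2b). \tag{8}$$

The system is block triangular and invertible. The Gram matrix at level $2b$ is $I+A^TA$, and those at the other levels are multiples of the identity. Thus $B(K_A)\le1+\|A\|^2$. Write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.** *Suppose that $A=A_0+\Delta$, where*

$$\|A_0x\|^2\le3\|x\|^2+\Lambda N^{-1}\|x\|_1^2\quad\text{for all }x. \tag{9}$$

*Then $R_n^*(K_A)\le C\{N(\Lambda+\log N)+\|\Delta\|_F^2\}$.*

*Proof.* Let $\bar d$ be a point of the $\ell_1$ ball of radius $\rho_{2b}$ that is nearest to $X_{2b}$ in the maximum norm. The error $x=\bar d-d_{2b}$ satisfies $\|x\|_1\le CN$ and $\|x\|_\infty\le2\|X_{2b}-d_{2b}\|_\infty$. Therefore $E\|x\|^2\le CN\log N$, and (9) gives $E\|A_0x\|^2\le CN(\Lambda+\log N)$.

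In (8), estimate $d_{2b}$ by $\bar d$, estimate $Ad_{2b}$ by $A_0\bar d+\Delta X_{2b}$, and estimate every other $d_j$ by $X_j$. The term $\Delta X_{2b}$ has mean square error $\|\Delta\|_F^2$. The terms with the factor $n^{-1}$ have total mean square error at most $n^{-1}$. ∎

### 5.2 Proof of Theorem 2

Let $S$ be a set of $N$ positions at level $2b$. Let the first row of $A$ be the indicator of $S$, and let the other rows vanish. Then $B(K_A)\le N+1$, and Lemma 3 with $A_0=0$ gives $R_n^*(K_A)\le CN\log N$.

Take $d_{2b}=1_S$ and set all other levels to zero, so that $f\in\mathcal F$. Let $Z$ be standard normal. If $\lambda_{2b}\le1$, the coordinates outside $S$ contribute at least $(N^2-N)E\delta_1(Z)^2$ to the risk. If $\lambda_{2b}>1$, each coordinate in $S$ is biased downwards by

$$1-E\delta_{\lambda_{2b}}(1+Z)=\int_0^{\lambda_{2b}}\{P(1+Z>u)-P(1+Z<-u)\}\,du\ge c .$$

The thresholded coefficients at level $b$ have mean zero, so the first coordinate of $(W\hat f^{\rm VWD})_b$ has squared bias at least $c^2N^2$. In both cases the risk is at least $cN^2$. The theorem follows, since $B(K_A)+n^{1/(4t)}\le CN$. ∎

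### 5.3 Proof of Theorem 3

Suppose that a polynomial-time procedure satisfies (3). Put $\epsilon=\eta/10$ and $\kappa=\lceil\nu^{1/2-\epsilon}\rceil$. We construct a consistent polynomial-time test between $\mathcal G(\nu)$ and $\mathcal G(\nu,\kappa)$. Throughout, $\nu$ is large.

#### 5.3.1 Constructing the test

Let $N=2^b$ be the largest power of two with $3N\le\nu$, and choose a matched $n$. Fix disjoint sets of vertices $U_0,U_1,U_2$, each of size $N$. Index level $b$ by $U_0$ and level $2b$ by $U_1\times U_2$. Write $\xi_{ui}=1$ if vertices $u$ and $i$ are joined, and $\xi_{ui}=-1$ otherwise. Define

$$A_{u,(i,k)}=N^{-1/2}\xi_{ui}\xi_{uk}\qquad(u\in U_0,\ i\in U_1,\ k\in U_2). \tag{10}$$

The edges between $U_1$ and $U_2$ do not enter (10). We convert them into Gaussian data by the device of Ma & Wu (2015). Let $\phi$ be the standard normal density, and put

$$\mu=1/\log N,\qquad q_0(x)=\min\{\phi(x-\mu),\ \tfrac32\phi(x)\},\qquad c_\mu=\int q_0 .$$

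For a standard normal $Z$,

$$1-c_\mu\le P\{Z>\mu^{-1}\log(3/2)-\mu/2\}\le\exp(-c\log^2N). \tag{11}$$

In particular $c_\mu\ge3/4$, so $q_+=q_0/c_\mu$ and $q_-=2\phi-q_+$ are probability densities with average $\phi$. Both can be sampled by rejection from $\phi$. The total variation distance between $q_+$ and $N(\mu,1)$ is at most $1-c_\mu$, because both densities dominate $q_0$.

Independently for each $(i,k)\in U_1\times U_2$, draw $X_{2b,(i,k)}$ from $q_+$ or $q_-$ according to the sign of $\xi_{ik}$. Fill the other levels of $X$ with independent standard normal variables. Run the procedure on $(K_A,W^TX)$, and put $\hat z=(W\hat f)_b$.

Let $r=\lceil\kappa/7\rceil$, and let $\hat S\subset U_0$ index the $r$ largest entries of $\hat z$. The test declares a planted clique if at least three quarters of the pairs in $\hat S$ are joined. It runs in polynomial time, since $n\asymp\nu^{4t}$.

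Under $\mathcal G(\nu)$, Hoeffding's inequality shows that the probability that some set of $r$ vertices is this dense is at most $\nu^r\exp\{-r(r-1)/16\}$, which tends to zero. It remains to treat $\mathcal G(\nu,\kappa)$.

#### 5.3.2 The minimax risk of the random operator

Let $S$ be the planted set, and let $S_0,S_1,S_2$ be its intersections with $U_0,U_1,U_2$. Write $\bar\xi$ for the edge signs before planting, and $A_0$ for the matrix (10) formed from $\bar\xi$.

We use the restricted isometry theorem for bounded orthonormal systems (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31), in the following form.

*Let $w$ be a random vector in $\{-1,1\}^M$ with $Eww^T=I$, and let $A_0$ have $N$ independent rows distributed as $N^{-1/2}w^T$. There is an absolute constant $c$ such that, with probability tending to one as $M\to\infty$, the inequality $\|A_0x\|^2\le\frac32\|x\|^2$ holds for all $x$ with at most $cN/\log^4M$ nonzero entries.*

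The products $\bar\xi_{ui}\bar\xi_{uk}$, indexed by $(i,k)$, are orthonormal random variables, and different values of $u$ give independent rows. The theorem therefore applies with $M=N^2$.

Put $l=\lfloor cN/\log^4M\rfloor$, and divide an arbitrary $x$ into blocks of $l$ entries, in decreasing order of modulus. Each block after the first has Euclidean norm at most $l^{-1/2}$ times the $\ell_1$ norm of its predecessor. On the event in the theorem, it follows that

$$\|A_0x\|\le(3/2)^{1/2}\big(\|x\|+l^{-1/2}\|x\|_1\big).$$

This gives the first of four properties, which hold together with probability tending to one:

(a) the matrix $A_0$ satisfies (9) with $\Lambda=C\log^4N$;

(b) each of $S_0,S_1,S_2$ has at least $r$ elements;

(c) $\big|\sum_{i\in U}\bar\xi_{ui}\bar\xi_{u'i}\big|\le(6N\log N)^{1/2}$ for $U=U_1,U_2$ and all distinct $u,u'\in U_0$;

(d) $\big|\sum_{i\in S_1}\bar\xi_{ui}\big|\le|S_1|/2$ for all $u\in U_0$.

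Property (b) follows from Chebyshev's inequality, since the three sizes are hypergeometric with mean greater than $\kappa/6$ and variance at most $\kappa$. Properties (c) and (d) follow from Hoeffding's inequality and a union bound, using (b) in the second case.

From now on, condition on $S$ and on the signs $\bar\xi$ between $U_0$ and $U_1\cup U_2$, and suppose that (a)–(d) hold. This fixes $K_A$.

The entry of $\Delta=A-A_0$ in position $(u,(i,k))$ vanishes unless $u\in S_0$ and either $i\in S_1$ or $k\in S_2$. There are at most $2\kappa^2N$ such positions, and each entry has modulus at most $2N^{-1/2}$. Hence $\|\Delta\|_F^2\le8\kappa^2\le CN$, and Lemma 3 gives

$$R_n^*(K_A)\le CN\log^4N. \tag{12}$$

The estimator behind (12) uses the hidden clique. This is legitimate, because the minimax risk of a fixed operator is an infimum over all estimators, computable or not.

Next,

$$(AA^T)_{uu'}=N^{-1}\Big(\sum_{i\in U_1}\xi_{ui}\xi_{u'i}\Big)\Big(\sum_{k\in U_2}\xi_{uk}\xi_{u'k}\Big).$$

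The diagonal entries equal $N$. Planting changes each sum by at most $2\kappa$, so by (c) the other entries have modulus at most $C\log N$. Bounding the spectral norm by the largest absolute row sum gives $B(K_A)\le CN\log N$. Together with (3) and (12), this shows that

$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\le N^{3/2-\eta}(\log N)^C. \tag{13}$$

#### 5.3.3 Recovering the clique

Let $f$ correspond to $d_{2b}=\mu1_{S_1\times S_2}$, with all other levels zero. Then $f\in\mathcal F$, since $\mu\kappa^2\le N$.

Under our conditioning, the simulated coefficients are independent. They have density $q_+$ on $S_1\times S_2$ and are exactly standard normal elsewhere. By (11), their joint law is within total variation distance $\kappa^2\exp(-c\log^2N)=o(1)$ of $N(d,I_n)$. We may therefore calculate probabilities concerning $\hat S$ as if the data followed (1) with this $f$.

The vector $z=(Wf)_b=Ad_{2b}$ has entries

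$$z_u=\mu N^{-1/2}\Big(\sum_{i\in S_1}\xi_{ui}\Big)\Big(\sum_{k\in S_2}\xi_{uk}\Big).$$

Put $\zeta=\mu N^{-1/2}|S_1||S_2|$. Then $z_u=\zeta$ for $u\in S_0$, while (d) gives $|z_u|\le\zeta/2$ for $u\notin S_0$.

Let $D=|\hat S\setminus S_0|$. Since $|S_0|\ge r$, we can pair each $u\in\hat S\setminus S_0$ with a different $u'\in S_0\setminus\hat S$. For each pair, $\hat z_u\ge\hat z_{u'}$ and $z_{u'}-z_u\ge\zeta/2$, so the two squared errors sum to at least $\zeta^2/8$. Thus

$$D\zeta^2/8\le\|\hat z-z\|^2\le\|\hat f-f\|^2 .$$

By (b), we have $r\zeta^2\ge\mu^2r^5/N\ge cN^{3/2-5\epsilon}/\log^2N$. Markov's inequality and (13) now give

$$P(D>r/10)\le N^{5\epsilon-\eta}(\log N)^C=N^{-\eta/2}(\log N)^C\to0,$$

uniformly over the conditioning values satisfying (a)–(d).

When $D\le r/10$, the proportion of joined pairs in $\hat S$ is at least $0.81-o(1)$, and the test declares a planted clique. Both error probabilities therefore tend to zero, contrary to the hypothesis. ∎

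### 5.4 Comparative remarks

The proofs contain the single-level result stated in Section 1. For known $\rho$, minimize $\max_{h\in\mathcal H}|\langle h,X-\theta\rangle|$ over the $\ell_1$ ball. If $Z$ is the noise vector, the error divided by $2\max\{1,\max_h|\langle h,Z\rangle|\}$ satisfies the conditions of Lemma 2. Since $\min(s,M/s)\le M^{1/2}$, the risk is at most $CM^{1/4}(\log M)R^*(V,\rho)$ for $M\ge2$. Conversely, the argument of Section 5.3 applies with $M=N^2$, $\rho=N$ and $V\theta=(\theta,A\theta)$. Under the planted clique hypothesis, it excludes a factor $M^{1/4-\eta}$.

Without any computational assumption, one may ask how much non-orthogonality can raise the minimax risk itself. For columns of unit length and $1\le s<M$, the case $Q=B$ of Lemma 2 uses only $L_2=s$. The estimator just described, taken over the $\ell_p$ ball, then shows that $R^*(V,\rho)\le CB^{p/2}s\log M$.

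This power of $B$ is attained. Let $V$ sum the coordinates within each of $r$ disjoint blocks of size $B\ge2$, and take $s=rB^{1-p/2}$. Applying the argument of Lemma 1 to the normalized block indicators gives $R^*(V,\rho)\ge crB=cB^{p/2}s$.

Thus, for $p=1$, some operators force a risk of about $B^{1/2}s$ on every estimator. For the operators (10), a risk of about $s$ is attainable, but under the planted clique hypothesis a polynomial-time procedure can guarantee no better than about $B^{1/2}s$.

## 6 Conclusions

For Besov balls with $p=1$, thresholding followed by inversion can lose a factor $n^{1/(4t)}$, up to logarithms, once the Riesz condition is dropped. Adding contrasts computed from the operator keeps the plug-in form of the method and reduces the worst loss to $n^{1/(8t)}$. Under the planted clique hypothesis, no polynomial-time procedure, of plug-in form or otherwise, achieves a smaller exponent.

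The hard operators depend on $n$ and are constructed for the purpose, so the lower bounds concern guarantees that hold for all operators. Theorem 3 also counts the time spent examining $K$. We do not know whether a gap remains if unlimited computation on $K$ is allowed before the data arrive. Finally, Theorem 1 gives a purely logarithmic factor at $p=2$ and the conditionally optimal exponent at $p=1$, but we have not determined the optimal exponent for $1<p<2$.
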